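# Stochastic approximation method using truncated Gaussian distributions for convex optimization with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal rates for minimizing a convex expectation over the fixed point set of a quasinonexpansive mapping in $\mathbb R^N$. With $O(n)$ stochastic subgradients and $O(m)$ evaluations of the mapping, the proposed method returns one point with expected objective excess $O(n^{-1/2})$ and fixed point residual $O(m^{-1/2}e^{-\kappa m/N})$, where $\kappa$ is an absolute constant. The two budgets are arbitrary, and no continuity, interior point or error bound is assumed. Lower bounds show that both rates are optimal in every dimension, up to absolute constants, including the one in the exponent. For smooth objectives with exact gradients, the two rates are shown to conflict, and their deterministic trade-off in high dimension is determined.

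**MSC:** 65K05; 90C15; 90C25

**Keywords:** Convex stochastic optimization; Fixed point; Oracle complexity; Quasinonexpansive mapping

## 1 Introduction

Stochastic approximation [1, 2] minimizes a convex expectation at the rate $n^{-1/2}$ when one can project onto the constraint set. Many sets without a cheap projection are fixed point sets of computable quasinonexpansive mappings, and methods that use such a mapping instead were developed in [3, 4].

Iiduka [5] combined this approach with adaptive diagonal matrices $\mathsf H_k$ and mappings $Q_{\mathsf H_k}$. For step-sizes $k^{-\eta}$ with $\eta\in[1/2,1)$, his main theorem gives [5, Theorem 5.1, Corollary 5.1]
$$
\mathbb E[f(\tilde x_n)-f^\star]\le O(n^{-(1-\eta)}),\qquad
\frac1n\sum_{k=1}^n\mathbb E\|x_k-Q_{\mathsf H_k}(x_k)\|_{\mathsf H_k}^2=O(n^{-\eta}),\tag{1}
$$
where $\tilde x_n$ is the averaged iterate. The second bound requires nonexpansivity, and the two bounds concern different points. At the optimal objective rate, the residual bound is only $n^{-1/4}$.

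The first contribution of this paper is a method that keeps the objective rate $n^{-1/2}$, with no factor depending on $N$, while the residual at the same point decreases geometrically (Theorem 5.1). Quasinonexpansivity suffices. Moreover, the objective bound depends only on the number of samples, and the residual bound only on the number of evaluations of the mapping.

The second contribution is a pair of matching lower bounds for randomized methods (Theorem 5.2).

The third contribution shows that this independence fails for smooth objectives. In high dimension, a deterministic method that guarantees a residual of order $m^{-1/2}$, $m\le n$, can achieve an objective error of order $m/n^2$ and no better, however often it evaluates the mapping (Theorem 5.3).

## 2 Mathematical preliminaries

For a symmetric positive-definite matrix $H$, let $\|x\|_H^2:=\langle x,Hx\rangle$, and let $\|H\|$ be its operator norm. We write $P_C$ for the Euclidean projection onto $C$, $\mathrm d(x,C)$ for the distance to $C$, and $s_+:=\max\{s,0\}$. A mapping $Q$ is *quasinonexpansive under the $H$-norm* if $\|Q(x)-y\|_H\le\|x-y\|_H$ for every $x$ and every $y\in\mathrm{Fix}(Q)$. All mappings are assumed measurable. The letter $c$ denotes a positive absolute constant that may change between occurrences.

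**Proposition 2.1** *Let $p$ be the Gaussian law $\mathcal N(a,\sigma^2I)$ conditioned on a convex set with nonempty interior. Let $\mu$ and $\Gamma$ be its mean and covariance, and put $\Lambda(\theta):=\log\mathbb E_{x\sim p}e^{\langle\theta,\mu-x\rangle}$. Then:*

(i) *$\Gamma\preceq\sigma^2I$ and $\Lambda(\theta)\le\sigma^2\|\theta\|^2/2$;*

(ii) *$\Lambda(\theta)\le4\|\theta\|_\Gamma^2$ whenever $\|\theta\|_\Gamma\le1/2$;*

(iii) *$p\{x:\langle u,x-z\rangle>0\}\ge1/e-\|z-\mu\|_{\Gamma^{-1}}$ for all $z$ and all $u\ne0$.*

*Proof* Multiplying a Gaussian density by a log-concave function and normalizing does not increase its covariance [6, Theorem 5.1]. This applies to $p$ and to its exponential tilts, whose covariances are the Hessians of $\Lambda$. This proves (i).

A standardized one-dimensional marginal $Y$ of $p$ is log-concave. Hence its density is at most $1$, $\mathbb P(Y\ge0)\ge1/e$, and $\mathbb P(|Y|>t)\le e^{1-t}$ [7, Sect. 5]. The first two facts give (iii). The third gives $\mathbb E|Y|^j\le e\,j!$, so for $|s|\le1/2$,
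$$\mathbb Ee^{sY}\le1+s^2/2+e\sum_{j\ge3}|s|^j\le1+4s^2.$$
This proves (ii). □

**Proposition 2.2** ([8]) *For a centered Gaussian vector $v$, vectors $u_1,\dots,u_J$ and $\delta>0$,*
$$\mathbb P\big(|\langle u_j,v\rangle|\le\delta\text{ for all }j\big)\ge\prod_j\mathbb P\big(|\langle u_j,v\rangle|\le\delta\big).$$

**Proposition 2.3** ([9, Theorem 2]) *Let $f$ be convex with $L$-Lipschitz gradient. Let $B$ be a closed convex set that contains $y$ and lies within distance $R$ of $y$. With $b$ evaluations of $(f,\nabla f)$, Nesterov's method finds $z\in B$ and an affine function $\ell\le f$ such that $f(z)\le\min_B\ell+2LR^2/b^2$.*

## 3 Convex stochastic optimization problem with fixed point constraints

**Problem 3.1** Assume that

- (A0) $\mathcal H$ is a nonempty family of symmetric positive-definite matrices;
- (A1) for each $\mathsf H\in\mathcal H$, $Q_{\mathsf H}$ is quasinonexpansive under the $\mathsf H$-norm, and $X:=\bigcap_{\mathsf H\in\mathcal H}\mathrm{Fix}(Q_{\mathsf H})\neq\emptyset$;
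- (A2) $f(x):=\mathbb E[F(x,\xi)]$ is finite and convex;
- (A3) $X\subset C$, where $C$ is a known closed convex set of diameter at most $D$.

Find $x^\star\in X$ with $f(x^\star)=f^\star:=\min_Xf$.

The objective is accessed under the conditions used in [5]:

- (C1) independent copies of $\xi$ can be drawn;
- (C2) an oracle returns $\mathsf G(x,\xi)$, and $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]\in\partial f(x)$;
- (C3) $\mathbb E\|\mathsf G(x,\xi)\|^2\le M^2$ for all $x\in C$.

In particular, $f$ is $M$-Lipschitz on $C$. We fix a solution $x^\star$ and a starting point $x_0\in C$. Unlike in [5], the matrices need not be diagonal, monotone or bounded below.

### 3.1 Related problems and their algorithms

For convex functional constraints, Polyak's switching method [10] and its stochastic version [11] give the rate $n^{-1/2}$ for both optimality and feasibility. Rates for the distance to the feasible set are known under error bounds [12].

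Gradient sliding [13] separates the oracle costs of the two terms of a convex sum. Building on it, the method of [14] reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ stochastic subgradients and $O(\epsilon^{-1})$ exact projections. These methods rely on averaging. In Problem 3.1 the residual is neither convex nor continuous, so an average of points with small residuals need not have a small residual.

Center-of-gravity methods [15, 16] converge geometrically, but noisy cuts are expensive. Under bounded variance, the stochastic cutting-plane bound of [17, Corollary 4] is $\tilde O(N\epsilon^{-2}+N)$ samples. The recent method of [18, Appendix G] also uses a batch of order $\epsilon^{-2}$ for each cut.

Our method borrows several ideas. Exponential weighting of a Gaussian reproduces gradient descent [19]. Local steps within a ball appear in [20], and a trial step followed by a correction is the extragradient idea [21]. The treatment of $C$ adapts [22], and medians of means go back to [15]. The new part is a scheme that controls $f$ at the very points where the mapping is tested, with cuts and noisy steps charged to one potential.

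## 4 Proposed algorithm

Fix integers $m,n\ge1$ and a switch $\chi\in\{0,1\}$. The main method is $\chi=1$, and $\chi=0$ is a cheaper variant. Put
$$\kappa:=10^{-6},\quad r:=10^{-1},\quad\gamma:=10^{-2},\quad\beta:=n/m,\quad b:=\lceil\beta\rceil,$$
$$\sigma:=\frac D{\sqrt{2\kappa m}},\qquad\delta:=2\sigma e^{-\chi\kappa m/N},\qquad\lambda:=\frac1{3M\sigma\sqrt\beta},\qquad\epsilon:=\frac{MD}{\sqrt n}.$$
Let $\mathsf n(z)$ be the unit vector along $z-P_C(z)$, with $\mathsf n(z):=0$ on $C$. Define
$$\tilde{\mathsf G}(z,\xi):=\mathsf G(P_C(z),\xi)+2M\mathsf n(z).$$
Its mean is denoted by $\tilde{\mathsf g}(z)$, and its second moment is at most $9M^2$. Every call below uses a new copy of $\xi$.

**Algorithm 1** (Generation of candidates)

Start with $a:=x_0$, $K:=\mathbb R^N$ and $T:=0$. Perform rounds $k=1,2,\dots$ until $m$ rounds are complete or $T\ge n$.

1. *Metric.* Let $p$ be $\mathcal N(a,\sigma^2I)$ conditioned on $K$, with mean $\mu$ and covariance $\Gamma$. Take any $y,\Sigma$ with $\|y-\mu\|_{\Gamma^{-1}}\le10^{-3}$ and $\Gamma/2\preceq\Sigma\preceq\Gamma$. If $\chi=0$, take $y=a$ and $\Sigma=\sigma^2I$.
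2. *Trial.* Set $z_1:=y$. For $i=1,\dots,b-1$, draw $g_i:=\tilde{\mathsf G}(z_i,\xi)$, replace it by $0$ if its norm exceeds $3M\sqrt\beta$, and set $z_{i+1}:=z_i-\lambda\Sigma g_i$. Exit at the first $i$ with $\|z_{i+1}-y\|_{\Sigma^{-1}}>r$ and put $t:=i$. If there is no exit, put $t:=b$.
3. *Test.* Put $\bar z:=t^{-1}\sum_{i\le t}z_i$ and $x_k:=P_C(\bar z)$. Choose $\mathsf H_k\in\mathcal H$ by any rule based on the past, and compute $q:=x_k-Q_{\mathsf H_k}(x_k)$.
   - If $\|\bar z-x_k\|>\delta$, reject, with $u:=\mathsf n(\bar z)$.
   - Otherwise, if $\|q\|_{\mathsf H_k}>4\delta\|\mathsf H_k\|^{1/2}$, reject, with $u:=\mathsf H_kq/\|\mathsf H_kq\|$.
   - Otherwise, accept.
4. *After rejection.* If $\chi=1$, replace $K$ by $K\cap\{x:\langle u,x-\bar z\rangle\le0\}$. If $\chi=0$, replace $a$ by $a-\sigma u$.
5. *After acceptance.* Draw new samples $g_i':=\tilde{\mathsf G}(z_i,\xi)$ for $i\le t$, and put $\theta:=\gamma\lambda\sum_{i\le t}g_i'$ and $t_k:=t$. Replace $a$ by $a-\sigma^2\theta$ and $T$ by $T+t$.

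Return the distribution $\nu$ that gives mass $t_k/T$ to each accepted pair $(x_k,\mathsf H_k)$.

Step 5 needs new samples because the test depends on the trial samples, which are therefore biased once we condition on acceptance.

**Algorithm 2** (Method for solving Problem 3.1)

1. Run Algorithm 1 three times, obtaining $\nu_1,\nu_2,\nu_3$.
2. For $1\le i\le\lceil\sqrt n\rceil$ and $1\le j\le3$, independently draw $(x_{ij},\mathsf H_{ij})$ from $\nu_j$.
3. Let $v_{ij}$ be the median of nine independent averages, each of $\lceil n/i^{3/2}\rceil$ independent copies of
$$\big\langle\mathsf G(x_0+s(x_{ij}-x_0),\xi),\,x_{ij}-x_0\big\rangle,\qquad s\text{ uniform on }[0,1].\tag{2}$$
4. Return a pair $(\hat x,\hat{\mathsf H})=(x_{ij},\mathsf H_{ij})$ that minimizes $v_{ij}+i\epsilon$.

We first establish the basic properties of a round. Since $\Sigma\preceq\Gamma\preceq\sigma^2I$,
$$\|z_i-y\|\le r\sigma\quad(i\le t),\qquad\|\bar z-\mu\|_{\Gamma^{-1}}\le0.101.\tag{3}$$

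**Lemma 4.1** *Every round satisfies $\sum_{i\le t}\langle\tilde{\mathsf g}(z_i),z_i-x^\star\rangle\ge t(f(x_k)-f^\star)$. Every rejected round satisfies $\langle u,\bar z-x^\star\rangle\ge\delta$.*

*Proof* We have $\langle\mathsf n(z),z-x^\star\rangle\ge\mathrm d(z,C)$ and $\|\mathsf g(P_C(z))\|\le M$. Thus
$$\langle\tilde{\mathsf g}(z),z-x^\star\rangle\ge f(P_C(z))-f^\star+M\,\mathrm d(z,C).$$
Let $z'\in C$ be the average of the points $P_C(z_i)$. Nonexpansivity of $P_C$ gives $\|x_k-z'\|\le\|\bar z-z'\|\le t^{-1}\sum_i\mathrm d(z_i,C)$. Convexity and Lipschitz continuity of $f$ now give the first claim.

The second claim is immediate for a rejection with $u=\mathsf n(\bar z)$. In the other case, (A1) gives $2\langle\mathsf H_kq,x_k-x^\star\rangle\ge\|q\|_{\mathsf H_k}^2$, while $\|\mathsf H_kq\|\le\|\mathsf H_k\|^{1/2}\|q\|_{\mathsf H_k}$. Hence $\langle u,x_k-x^\star\rangle\ge2\delta$, and the claim follows from $\|\bar z-x_k\|\le\delta$. □

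It follows that $K$ always contains the ball of radius $\delta$ about $x^\star$, so Step 1 is well defined.

To describe the noise in round $k$, define linear maps $A_i:\mathbb R^N\to\mathbb R^{N+1}$ by
$$A_iv:=\lambda\big(\sigma v,\ \langle v,y-z_i\rangle/r\big).$$
By (3), $\|A_i\|^2\le2/(9M^2\beta)$ for $i\le t$. Let $\tau\le t$ be the number of trial samples drawn, and put
$$U_j:=\sum_{i\le j}A_i\big(g_i-\tilde{\mathsf g}(z_i)\big),\quad V_j:=\lambda^2\sigma^2\sum_{i\le j}\|g_i\|^2,\quad E_k:=\max_{0\le j\le\tau}\big(\|U_j\|^2+V_j\big).$$
For an accepted round, also put
$$U':=\sum_{i\le t}A_i\big(g_i'-\tilde{\mathsf g}(z_i)\big),\quad E_k':=\|U'\|^2,\quad Z_k:=\gamma\lambda\sum_{i\le t}\langle\tilde{\mathsf g}(z_i)-g_i',z_i-x^\star\rangle.$$

**Lemma 4.2** *On every sample path, Algorithm 1 accepts at least one round. If $\bar f$ is the mean of $f$ under $\nu$, then*
$$\gamma\lambda T(\bar f-f^\star)\le-3\kappa m+\frac{2T}\beta+\sum_{k\ \mathrm{accepted}}(E_k+E_k'+Z_k).\tag{4}$$

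*Proof* Consider the potential
$$\Phi:=\frac{\|a-x^\star\|^2}{2\sigma^2}+\log\mathcal N(a,\sigma^2I)(K).$$
Initially $\Phi\le\kappa m$. Expanding the square gives
$$e^\Phi=(2\pi\sigma^2)^{-N/2}\int_{K-x^\star}\exp\Big(-\frac{\|v\|^2}{2\sigma^2}+\frac{\langle a-x^\star,v\rangle}{\sigma^2}\Big)\,dv.\tag{5}$$

*Lower bound.* We claim that after $J$ rejections,
$$\Phi\ge-\kappa m+J\log0.95.\tag{6}$$
For $\chi=0$ this holds because $\Phi\ge0$. For $\chi=1$, let $u_1,\dots,u_J$ be the normals of the cuts. By Lemma 4.1, $K-x^\star$ contains the symmetric set $S:=\{v:|\langle u_j,v\rangle|\le\delta\text{ for all }j\}$. Restrict (5) to $S$. By symmetry and $\cosh\ge1$, deleting the linear term does not increase the integral. With $s:=\delta/2\le\sigma$, Proposition 2.2 then gives
$$e^\Phi\ge(s/\sigma)^N\,\mathcal N(0,s^2I)(S)\ge e^{-\kappa m}\,0.95^J.$$

*Rejected rounds.* The increment $\Delta\Phi$ is at most $\log0.75$. For $\chi=1$, this follows from (3) and Proposition 2.1(iii). For $\chi=0$, Lemma 4.1 and (3) give
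$$\Delta\Phi=\tfrac12-\langle u,y-x^\star\rangle/\sigma\le\tfrac12-(2-r)=-1.4.$$

*Accepted rounds.* By (5),
$$\Delta\Phi=-\langle\theta,y-x^\star\rangle+\langle\theta,y-\mu\rangle+\Lambda(\theta).\tag{7}$$
If the trial had no exit, define $g_t:=\tilde{\mathsf g}(z_t)$ for the purposes of this proof. In either case,
$$W:=\|U_t\|^2+V_t+\|U'\|^2\le E_k+E_k'+t/\beta.$$
Put $S_j:=\lambda\sum_{i\le j}g_i$, so that $y-z_i=\Sigma S_{i-1}$. Then $\|S_{t-1}\|_\Sigma\le r$. Also $\|S_t\|_\Sigma^2\ge r^2(1-t/\beta)$, because either the trial exited or $t\ge\beta$. Write
$$\langle\theta,y-x^\star\rangle=\gamma\lambda\sum_{i\le t}\langle g_i',z_i-x^\star\rangle+\gamma\lambda\sum_{i\le t}\langle g_i,y-z_i\rangle+\gamma\lambda\sum_{i\le t}\langle g_i'-g_i,y-z_i\rangle.$$
By Lemma 4.1, the first term is at least $\gamma\lambda t(f(x_k)-f^\star)-Z_k$. The second equals
$$\frac\gamma2\Big(\|S_t\|_\Sigma^2-\lambda^2\sum_{i\le t}\|g_i\|_\Sigma^2\Big)\ge\frac\gamma2\big(r^2-r^2t/\beta-V_t\big).$$
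The third is $\gamma r$ times the last coordinate of $U'-U_t$, so it is at least $-\gamma(r^2/8+4\|U_t\|^2+4\|U'\|^2)$. Therefore
$$\langle\theta,y-x^\star\rangle\ge\gamma\lambda t(f(x_k)-f^\star)-Z_k+\frac38\gamma r^2-\frac{\gamma r^2t}{2\beta}-4\gamma W.\tag{8}$$

Next split $\theta=\theta_1+\theta_2$, where
$$\theta_1:=\gamma S_{t-1},\qquad\theta_2:=\gamma\lambda g_t+\gamma\lambda\sum_{i\le t}(g_i'-g_i).$$
We have $\|\theta_1\|_\Gamma^2\le2\gamma^2r^2$ and $\sigma^2\|\theta_2\|^2\le3\gamma^2W$. By convexity, $\Lambda(\theta)\le\frac12\Lambda(2\theta_1)+\frac12\Lambda(2\theta_2)$. Applying Proposition 2.1(ii) to the first term and (i) to the second gives
$$\begin{aligned}\langle\theta,y-\mu\rangle+\Lambda(\theta)&\le10^{-3}\big(\|\theta_1\|_\Gamma+\sigma\|\theta_2\|\big)+8\|\theta_1\|_\Gamma^2+\sigma^2\|\theta_2\|^2\\&\le\kappa/2+18\gamma^2r^2+6\gamma^2W,\end{aligned}\tag{9}$$
where we used $10^{-3}s\le s^2+\kappa/4$. Since $\frac38\gamma r^2-18\gamma^2r^2-\kappa/2=19\kappa$, (7)–(9) imply
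$$\Delta\Phi\le-\gamma\lambda t(f(x_k)-f^\star)-5\kappa+t/\beta+E_k+E_k'+Z_k.$$

*Summation.* Suppose $J$ rounds are rejected and $J'$ are accepted. By (6) and $\log(0.95/0.75)>1/5$,
$$\gamma\lambda\sum t_k(f(x_k)-f^\star)\le2\kappa m-\frac J5-5\kappa J'+\frac T\beta+\sum(E_k+E_k'+Z_k),$$
with sums over accepted rounds. If $J'=0$, then $J=m$ and this reads $0\le2\kappa m-m/5$, which is false. Finally, the stopping rule ensures $J+J'\ge m-T/\beta$, which gives (4). □

The total weight $T$ is random and may be small, so taking expectations in (4) is not enough. We use a tail bound instead.

**Lemma 4.3** *There is an absolute constant $c_1$ such that $\mathbb P(\bar f-f^\star>c_1w^2\epsilon)\le c/w$ for all $w\ge1$.*

*Proof* *Trial noise.* Condition on the history before the trial in round $k$, and stop all sums at $\tau\le b-1<\beta$. Truncation changes the mean of a sample by at most $3M/\sqrt\beta$. Hence $U_j$ is the sum of a martingale $Y_j$ and a term of norm at most $\sqrt2j/\beta$. The increments of $Y_j$ have squared norm at most $8$ and conditional second moment at most $2/\beta$. Thus $\mathbb E\|Y_j\|^2\le2j/\beta$. The inequality
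$$\|Y+h\|^4\le\|Y\|^4+4\|Y\|^2\langle Y,h\rangle+8\|Y\|^2\|h\|^2+3\|h\|^4$$
then gives $\mathbb E\|Y_j\|^4\le80$.

The increments of $V_j$ lie in $[0,1]$ and have conditional mean at most $1/\beta$. So $\mathbb EV_j\le j/\beta$ and $\mathbb EV_j^2\le3$. By Doob's $L^2$ and $L^4$ inequalities, the variable
$$R_k:=\max_{0\le j\le\min\{\tau,\beta/w\}}\big(\|U_j\|^2+V_j\big)+E_k^2/w$$
has mean at most $c/w$.

We also have $E_k\le R_k+w^2t/\beta$. This is clear if $t\le\beta/w$, and otherwise it follows from $E_k\le w+E_k^2/w$. Apply Markov's inequality to the sum of $R_k$ over all rounds, accepted or not. Outside an event of probability $c/w$,
$$\sum_{k\ \mathrm{accepted}}E_k\le\kappa m+w^2T/\beta.\tag{10}$$

*Noise in Step 5.* In an accepted round, $\|z_i-x^\star\|\le2r\sigma+\delta+D\le3\sigma\sqrt m$. Conditionally on the history through the test, therefore,
$$\mathbb EE_k'\le2t_k/\beta,\qquad\mathbb EZ_k=0,\qquad\mathbb EZ_k^2\le mt_k/\beta.$$
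Let $B(T_0)$ be the sum of $E_k'+Z_k$ over those accepted rounds that end with $T\le T_0$. Whether a round belongs to this sum is known before its Step 5 samples are drawn. The inequalities of Markov and Chebyshev thus give
$$\mathbb P(B(T_0)>s)\le\frac{4T_0}{\beta s}+\frac{4mT_0}{\beta s^2}.$$
Outside an event of probability $c/w$, we get $B(n/w)\le2\kappa m$ and $B(2n)\le wm$. The final weight satisfies $T\le n-1+b\le2n$. Using the first bound if $T\le n/w$ and the second otherwise, we obtain
$$\sum_{k\ \mathrm{accepted}}(E_k'+Z_k)\le2\kappa m+w^2T/\beta.\tag{11}$$

Substituting (10) and (11) into (4) yields $\bar f-f^\star\le4w^2/(\gamma\lambda\beta)$. Since $\lambda\beta=\sqrt{2\kappa}/(3\epsilon)$, the lemma follows. □

**Lemma 4.4** *Let $\bar f_j$ be the mean of $f$ under $\nu_j$. Conditionally on the three runs, $\mathbb E[(f(\hat x)-\min_j\bar f_j)_+]\le260\epsilon$.*

*Proof* Integrating subgradients along the segment shows that, given $x_{ij}$, the variable (2) has mean $f(x_{ij})-f(x_0)$. Its second moment is at most $M^2D^2$. Let $\zeta_{ij}$ be the error of $v_{ij}$. The median deviates by more than $s$ only if five of the averages do, so
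$$\mathbb P(|\zeta_{ij}|>s)\le126\,(\epsilon^2i^{3/2}/s^2)^5.$$
Integration gives $\mathbb E(|\zeta_{ij}|-i\epsilon)_+\le14\epsilon i^{-3/2}$. Hence $R:=\sum_{i,j}(|\zeta_{ij}|-i\epsilon)_+$ has mean at most $126\epsilon$. The selection rule ensures
$$f(\hat x)\le f(x_{ij})+2i\epsilon+2R\quad\text{for all }i,j.\tag{12}$$

Fix $j$ minimizing $\bar f_j$, and put $\Theta:=\min_i(f(x_{ij})+2i\epsilon)-\bar f_j$. For $0\le s\le MD$ and $x\sim\nu_j$, the variable $Y:=\bar f_j+s-f(x)$ has mean $s$ and is at most $2\epsilon\lceil\sqrt n\rceil$. Therefore
$$\sum_{i=1}^{\lceil\sqrt n\rceil}\mathbb P(Y\ge2i\epsilon)=\mathbb E\lfloor Y_+/(2\epsilon)\rfloor\ge\frac s{2\epsilon}-1.$$
Independence of the draws gives $\mathbb P(\Theta>s)\le e^{1-s/(2\epsilon)}$. Since $\Theta\le MD+2\epsilon$, we get $\mathbb E\Theta_+\le(2e+2)\epsilon\le8\epsilon$. Combining this with (12) completes the proof. □

## 5 Convergence analyses and comparisons

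### 5.1 Convergence analysis of Algorithm 2

**Theorem 5.1** *Suppose that (A0)–(A3) and (C1)–(C3) hold, and let $m,n\ge1$. Algorithm 2 uses at most $3m$ evaluations of the mappings and $117n$ stochastic subgradients. Its output $\hat x\in C$ satisfies*
$$\mathbb E\big[(f(\hat x)-f^\star)_+\big]\le c\,\frac{MD}{\sqrt n}$$
*and, on every sample path,*
$$\|\hat x-Q_{\hat{\mathsf H}}(\hat x)\|_{\hat{\mathsf H}}\le c\,\|\hat{\mathsf H}\|^{1/2}\frac D{\sqrt m}\exp\Big(-\frac{\chi\kappa m}N\Big).$$

*Proof* Each run uses at most $m$ evaluations and $m(b-1)+T\le3n$ samples. The selection uses $27\sum_i\lceil n/i^{3/2}\rceil\le108n$ samples. The output passed the test in Step 3 of Algorithm 1, which gives the residual bound.

Lemma 4.3 holds for each run conditionally on the earlier ones. Thus, for $s\ge1$,
$$\mathbb P\big(\min_j\bar f_j-f^\star>c_1s\epsilon\big)\le c\,s^{-3/2}.$$
This tail is integrable, so $\mathbb E(\min_j\bar f_j-f^\star)_+\le c\epsilon$. Lemma 4.4 completes the proof. □

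**Corollary 5.1** *Let $\chi=1$, $\mathcal H=\{I\}$ and $Q:=Q_I$.*

(i) *Suppose that $x_l\to x$ and $x_l-Q(x_l)\to0$ imply $x\in X$. Let $\hat x_l$ be the output for $m=n=2^l$. Then, almost surely, every accumulation point of $(\hat x_l)$ solves Problem 3.1.*

(ii) *Suppose that $\mathrm d(x,X)\le C_0\|x-Q(x)\|^\alpha$ on $C$ for some $C_0,\alpha>0$. Then $m=\lceil N\log(2n)/(2\alpha\kappa)\rceil$ gives $\mathrm d(\hat x,X)=O(n^{-1/2})$ and $\mathbb E|f(\hat x)-f^\star|=O(n^{-1/2})$.*

*Proof* In (i), the residuals tend to zero, and $\sum_l(f(\hat x_l)-f^\star)_+$ has finite mean. In (ii), combine Theorem 5.1 with $f(\hat x)\ge f^\star-M\,\mathrm d(\hat x,X)$. □

### 5.2 Optimality of the rates

The first construction below adapts the string-guessing technique of [23] to fixed point residuals. The second is classical [15].

**Theorem 5.2** *Fix $N,m,n\ge1$ and $M,D>0$, and let $\mathcal H=\{I\}$. Consider any randomized method with output $\hat x\in C$.*

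(i) *If it evaluates $Q$ at most $m$ times, then some instance with $f=0$ has $\mathbb E\|\hat x-Q(\hat x)\|\ge cDm^{-1/2}e^{-9m/N}$.*

(ii) *If it draws at most $n$ samples, then some instance with $Q=P_C$ has $\mathbb E[f(\hat x)-f^\star]\ge MD/(32\sqrt n)$.*

*Proof* (i) Put $d:=\min\{N,m\}$, $\ell:=D/\sqrt d$, $J:=\lceil8m/d\rceil$ and $C:=[-\ell/2,\ell/2]^d\times\{0\}$. Take independent uniform signs $\omega_{j,i}$, for $j\le J$ and $i\le d$, ordered lexicographically. Define
$$a_{j,i}:=\ell\sum_{1\le l<j}3^{-l}\omega_{l,i},\qquad B_{j,i}:=\{z:\omega_{j,i}(z_i-a_{j,i})\ge3^{-j}\ell/2\}.$$
The set $X:=C\cap\bigcap B_{j,i}$ contains the point of $C$ with coordinates $a_{J+1,i}$.

Say that $z$ *fails* $(j,i)$ if $\omega_{j,i}(z_i-a_{j,i})\le0$. Let $Q(z)$ be the projection onto $B_{j,i}$ for the first failed index, or $P_X(z)$ if no index fails. Each value is a projection onto a convex superset of $X$, so $Q$ is quasinonexpansive with $\mathrm{Fix}(Q)=X$. A point that fails some index has residual at least $3^{-J}\ell/2$.

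Count the output as one more query. After each query, reveal all signs through the first failed index, or all signs if none fails. This determines the answer, and the unrevealed signs remain independent and uniform. Given the preceding signs, an unrevealed index is failed with probability at least $1/2$. Each query therefore reveals at most two new signs in expectation.

The expected total is at most $2(m+1)\le Jd/2$. So, with probability at least $1/2$, some sign remains hidden, and the output fails some index. Now use $J\le9+8m/N$ and $\ell\ge D/\sqrt m$, and fix the worst choice of signs.

(ii) Let $C$ be the segment $[-D/2,D/2]$ on the first axis. Let $F(x,\xi):=M\xi x_1$, where $\xi\in\{-1,1\}$ has mean $\alpha$ or $-\alpha$ and $\alpha:=1/(4\sqrt n)$. The relative entropy between the two laws of $n$ samples is at most $3n\alpha^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of them, $\hat x_1\mathbb E\xi\ge0$ with probability at least $1/4$, and on this event the error is at least $M\alpha D/2$. □

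**Remark 5.1** The conclusions of Corollary 5.1(ii) fail without an extra assumption. Let $C$ be a square of side $\ell$, and use construction (i) in the first coordinate only, with $J=8m$. Add to $X$ the condition $z_2=\pm\ell/2$, with a random sign. With probability at least $1/2$, no answer depends on this sign. Hence $\mathbb E\,\mathrm d(\hat x,X)\ge\ell/4$ for every $m$, and $\mathbb E|f(\hat x)-f^\star|\ge M\ell/4$ for $f(x)=Mx_2$.

### 5.3 Smooth objective functions

For a sum of a smooth and a nonsmooth convex function, enough calls to the nonsmooth term preserve the accelerated rate $n^{-2}$ [13]. Fixed point constraints behave differently.

**Theorem 5.3** *Let $\mathcal H=\{I\}$ and $1\le m\le n$. Suppose that $\nabla f$ is $L$-Lipschitz and that an oracle returns $(f(x),\nabla f(x))$ exactly.*

(i) *A deterministic method with at most $3n$ oracle calls and $m$ evaluations of $Q$ finds $\hat x\in C$ with*
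$$\|\hat x-Q(\hat x)\|\le\frac{8D}{\sqrt m}\quad\text{and}\quad f(\hat x)-f^\star\le\frac{16LD^2m}{n^2}.$$

(ii) *Let $m'\ge1$ be arbitrary and $N\ge4n+2m'+1$. For every deterministic method with at most $n$ oracle calls and $m'$ evaluations of $Q$, some instance has*
$$\|\hat x-Q(\hat x)\|\ge\frac D{8\sqrt m}\quad\text{or}\quad f(\hat x)-f^\star\ge\frac{LD^2m}{2048\,n^2}.$$

*Proof* (i) We use projections in the manner of level methods [24]. Put $R:=2D/\sqrt m$, $b:=\lceil n/m\rceil$ and $\epsilon':=2LR^2/b^2$. Starting from $y=x_0$, repeat the following $m$ times. Obtain $z$ and $\ell$ from Proposition 2.3 on $\{x\in C:\|x-y\|\le R\}$, and evaluate $f(z)$ and $q:=z-Q(z)$.

- If $\|q\|>4R$, let $W:=\{x\in C:\langle q,z-x\rangle\ge2R\|q\|\}$.
- Otherwise, record $z$ and let $W:=\{x\in C:\ell(x)\le f(z)-2\epsilon'\}$.

Stop if $W$ is empty, and otherwise replace $y$ by $P_W(y)$. In both cases, every point of $W$ is at distance at least $R$ from the old $y$.

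Suppose no recorded point has $f(z)\le f^\star+2\epsilon'$. Then $x^\star\in W$ in every round, so each round decreases $\|y-x^\star\|^2$ by at least $R^2$. This contradicts $mR^2>D^2$. The recorded point with the least value of $f$ therefore satisfies both bounds.

(ii) We join copies of the classical quadratic chain and use a resisting oracle [15]. Let $C$ be the ball of radius $D/2$ about $0$. Put
$$b:=\lfloor n/m\rfloor+1,\qquad\alpha:=\frac D{4\sqrt{mb}},\qquad\alpha':=\frac D{4\sqrt{m'}}.$$
Take orthonormal vectors $v_{j,i}$ ($1\le j\le m$, $0\le i\le b$) and $w_l$ ($1\le l\le m'$), to be chosen below. Put $s_{j,0}(x):=\langle v_{j,0},x\rangle/\sqrt b$ and $s_{j,i}(x):=\langle v_{j,i},x\rangle$ for $i\ge1$. Define
$$f:=\frac L8\sum_{j=1}^m\sum_{i=1}^b(s_{j,i-1}-s_{j,i})^2,$$
$$X:=\{x\in C:s_{j,0}(x)\ge\alpha\text{ and }\langle w_l,x\rangle\ge\alpha'\text{ for all }j,l\}.$$
The gradient of $f$ is $L$-Lipschitz. The point of least norm with all $s_{j,i}=\alpha$ and all $\langle w_l,x\rangle=\alpha'$ has squared norm $3D^2/16$. It lies in $X$, so $f^\star=0$.

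Let $j(x)$ be the first $j$ with $s_{j,b}(x)\le0$. Define $Q(x)$ by the first applicable rule:

1. If $j(x)$ exists and $s_{j(x),0}(x)<\alpha$, project onto $\{s_{j(x),0}\ge\alpha\}$.
2. If some constraint $\langle w_l,x\rangle\ge\alpha'$ is violated, project onto the first such half-space.
3. Otherwise, project onto $X$.

Again $Q$ is quasinonexpansive with $\mathrm{Fix}(Q)=X$.

We fix the vectors as the method runs, each orthogonal to the previously fixed vectors and to all queries so far, including the current one. Initially fix $v_{1,0}$. At each oracle call, fix the next $v_{j,i}$ in lexicographic order, and also fix $v_{j+1,0}$ if $i=b$. At each evaluation of $Q$, fix the next $w_l$. Since $n<mb$, the last chain is never completed.

Every answer depends only on fixed vectors. For $(f,\nabla f)$, all later terms of the chains vanish at the query. For $Q$, the index $j(x)$ is at most that of the first unfinished chain, and the newest constraint $\langle w_l,x\rangle\ge\alpha'$ is violated. At the end, fix the remaining vectors orthogonal to all queries and to $\hat x$. The bound on $N$ makes all these choices possible.

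Now $j:=j(\hat x)$ exists. If $s_{j,0}(\hat x)\le\alpha/2$, the residual is at least $\alpha\sqrt b/2=D/(8\sqrt m)$. Otherwise, the Cauchy–Schwarz inequality gives $f(\hat x)\ge L\alpha^2/(32b)$, and $b\le2n/m$ finishes the proof. □

### 5.4 Comparisons with the existing results

The rates (1) assume that the matrices are nondecreasing and that $\sup_k\mathbb E[\operatorname{tr}\mathsf H_k]\le B$ for some $B$. For such matrices $\mathbb E\|\hat{\mathsf H}\|\le B$, so Theorem 5.1 with $m=n$ gives the following comparison.

| Method | Mapping | Objective | Mean squared residual |
|---|---|---|---|
| [5] | nonexpansive | $n^{-(1-\eta)}$ | $n^{-\eta}$ |
| Algorithm 2, $\chi=0$ | quasinonexpansive | $n^{-1/2}$ | $n^{-1}$ |
| Algorithm 2, $\chi=1$ | quasinonexpansive | $n^{-1/2}$ | $n^{-1}e^{-2\kappa n/N}$ |

Our objective bound concerns the positive part of the error, so it cannot benefit from cancellation by infeasible points whose values lie below $f^\star$. When $Q=P_X$, Corollary 5.1(ii) reaches accuracy $O(\epsilon)$ with $O(\epsilon^{-2})$ samples and $O(N\log(1/\epsilon))$ projections. At high accuracy, this improves on the $O(\epsilon^{-1})$ projections of [14].

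These results concern oracle calls, and the constants have not been optimized. Unlike the method of [5], Algorithm 2 needs $M$, $D$ and the budgets as input. For $\chi=0$ and diagonal matrices, it uses $O(N)$ arithmetic operations and at most one projection onto $C$ per oracle call. For $\chi=1$, it also needs the first two moments of a truncated Gaussian to constant accuracy. These require no oracle calls and can be estimated by log-concave sampling [7], whose running time we do not analyze. The residual lower bounds are for the class (A1) and are not claimed for its nonexpansive subclass.

## 6 Conclusion

This paper presented a stochastic approximation method for convex optimization over fixed point sets of quasinonexpansive mappings. At a single point, it attains the objective rate $MD/\sqrt n$ and the residual rate $Dm^{-1/2}e^{-\Theta(m/N)}$, and neither can be improved beyond constants. For smooth objectives in high dimension, a deterministic guarantee of a residual of order $D/\sqrt m$ multiplies the accelerated objective rate by a factor of order $m$, for every $m\le n$.
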